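# An Exact Convex Form of Constrained Minimax Dual Control for a Class of Noise-Free Linear Systems with a Large Matrix Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the best worst-case performance of adaptive control for a class of constrained linear systems. The systems are noise-free and consist of $d$ identical subsystems of arbitrary order, coupled through one unknown constant matrix in a Euclidean or spectral ball. Constraints bound Euclidean norms. We assume a generic rank condition and that $d$ exceeds a fixed multiple of the horizon $N$. The minimax problem over all deterministic causal controllers then has exactly the value of a convex dynamic program, independent of $d$, in which inputs do not affect information. For the spectral ball and one quadratic cost, this value is given by a single semidefinite program and is approached by linear feedback. For the spectral ball and $M$ quadratic specifications, learning enlarges the feasible set by a factor of at most $\sqrt M$, which is sharp for nonsymmetric coupling. For the Euclidean ball, the gain is unbounded. Given a robustly stabilizing gain, a recursively feasible convex adaptive model predictive controller comes within a factor $1+O(1/N)$, plus any prescribed tolerance, of the optimal infinite-horizon performance.

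## 1 Introduction

Model predictive control (MPC) enforces constraints by optimizing predicted trajectories, so its quality depends on the model. Robust tube MPC protects the constraints against every model in a given set [2]. If the unknown parameters are constant, measurements rule out many of these models, and continuing to protect against them is wasteful. Adaptive MPC therefore updates the set online.

One line of research uses the data as they arrive. Set-membership estimation is combined with tubes in [3, 4], and a common stabilizing gain is avoided in [5]. Zhang and Shi [1] treat noise-free systems whose parameter lies in a Euclidean ball. They combine recursive least squares with tubes of optimized shape and size, and address recursive feasibility and stability. They compare performance with robust MPC numerically, and identify the polytopic outer bound on the parameter set as their main limitation. This leaves two questions. What is the best performance that any adaptive controller can guarantee? How much of it is due to learning?

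These questions belong to dual control [6], in which an input both steers the plant and determines what is learned. A second line of research includes this effect in the prediction [7, 8, 9], but does not establish optimality among all causal controllers. Exact solutions are rare. Rantzer [10] treats special model sets under an unconstrained $\ell_2$-gain criterion, and Ho [11] finds the minimax peak of a scalar plant. Both allow disturbances, which are absent here. We know of no exact convex solution with hard constraints, subsystems of arbitrary order, and a continuum of unknown state and input matrices.

In this work, we give such a solution for noise-free systems of identical subsystems with one unknown coupling matrix and Euclidean norm constraints. Under a rank condition, and when the number of subsystems is large relative to the horizon, we prove the following.

1. The constrained dual control problem has exactly the value of a convex dynamic program whose size does not depend on the number of subsystems (Theorem 5).
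2. For a spectral ball and $M$ quadratic specifications, one semidefinite program (SDP) gives this value within a factor $M$. It is exact for $M=1$, and the factor is sharp for nonsymmetric coupling (Theorems 7 and 8).
3. Given a robustly stabilizing gain, a convex adaptive MPC scheme is nearly optimal over the infinite horizon among all deterministic causal controllers (Theorems 13 and 14). It uses an exact uncertainty set.

Several tools come from elsewhere. The lower bound adapts the resisting oracle for Krylov methods [12], a version of which gives exponential lower bounds for black-box control in [13]. A related link between gain margins and first-order methods is developed in [14]. Gram descriptions of bounded operators appear in [15], reoptimization of a minimax guarantee from data in [16], and piecewise constant decision rules in [17].

Section 2 states the problem, and Section 3 describes the information contained in the data. Section 4 gives the main results and the algorithm. Section 5 solves an example, and Section 6 concludes.

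## 2 Problem Formulation

### 2.1 Notation

The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$. The operation $\mathrm{col}(\cdot)$ stacks matrices vertically, and $\dagger$ denotes the pseudoinverse. The Gram matrix of $H$ is $HH^{\rm T}$. All matrices and polynomial coefficients are real. We write $\Psi_{<l}=(\Psi_0,\dots,\Psi_{l-1})$, and similarly $\Psi_{\le l}$.

### 2.2 Problem setup

The plant is
$$
X_{k+1}=A_0X_k+B_0U_k+(A_1X_k+B_1U_k)\Delta, \tag{1}
$$
where the columns of $X_k\in\mathbb R^{n\times d}$ and $U_k\in\mathbb R^{m\times d}$ are the states and inputs of $d$ subsystems. Only the constant matrix $\Delta\in\mathbb R^{d\times d}$ is unknown. After vectorization, (1) is a system of the form studied in [1], affine in $\theta=\mathrm{vec}\,\Delta$.

Fix $r>0$. The prior set $\Theta_d$ is either the *Euclidean ball* $\|\Delta\|\le r$, as in [1], or the *spectral ball* $\|\Delta\|_2\le r$. Either may be restricted to $\Delta=\Delta^{\rm T}$, which we call the *symmetric case*.

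A *controller* is any sequence of maps $U_k=\pi_k(X_0,\dots,X_k)$. It may be centralized and discontinuous, and it may experiment on the plant. For a horizon $N\ge1$, let $Z=\mathrm{col}(X_0,\dots,X_N,U_0,\dots,U_{N-1})$. Given matrices $C_1,\dots,C_M$ and an initial state $X_0\neq0$, define
$$
\mathcal I=\max_{1\le i\le M}\|C_iZ\|^2,\qquad V_d=\inf_\pi\sup_{\Delta\in\Theta_d}\mathcal I. \tag{2}
$$
For $M=1$, this is the minimax problem with a quadratic cost. In general, $\mathcal I\le1$ can express a cost bound together with hard mixed constraints
$$
\|F_iX_k+G_iU_k\|\le1,\qquad i=1,\dots,n_c. \tag{3}
$$
By homogeneity, $V_d^{-1/2}$ is the supremum of those $\alpha$ for which some controller guarantees $\mathcal I\le 1$ from $\alpha X_0$. Thus $V_d$ also describes the largest feasible set of adaptive control.

Let $p=\operatorname{rank}X_0$, and write $X_0=\Xi Y$ with $\Xi\in\mathbb R^{n\times p}$ and $YY^{\rm T}=I_p$. Put
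$$
d_N=p(N+1)+mN.
$$

**Assumption 1.** Either $\operatorname{rank}[A_1\ B_1]=n$ or $\operatorname{rank}B_1\ge p$.

The first alternative holds for generic system matrices and covers every initial state.

## 3 Uncertainty Estimation

This section identifies a part of the parameter that can be recovered exactly, and then describes the uncertainty that remains.

### 3.1 Parameter estimation

Let $Y_a=Y\Delta^a$ and $\mathbf Y_l=\mathrm{col}(Y_0,\dots,Y_l)$. For a matrix polynomial $P(s)=\sum_aP^{(a)}s^a$ with $p$ columns, write $P\langle Y\rangle=\sum_aP^{(a)}Y_a$.

A *plan* is a sequence $\Psi=(\Psi_0,\dots,\Psi_{N-1})$ of $m\times p$ matrix polynomials with $\deg\Psi_l\le l$. Its predictions are
$$
\Phi_0=\Xi,\qquad \Phi_{l+1}=(A_0+sA_1)\Phi_l+(B_0+sB_1)\Psi_l. \tag{4}
$$
They are affine in $\Psi$, and $\deg\Phi_l\le l$. If $U_j=\Psi_j\langle Y\rangle$ for $j<l$, then (1) gives $X_l=\Phi_l\langle Y\rangle$. Put $\Lambda_l=\Phi_l^{(l)}$, and call $\Psi_{<l}$ *regular* if $\Lambda_0,\dots,\Lambda_l$ have rank $p$.

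**Lemma 2.**

(i) If a regular $\Psi_{<l}$ has been applied, then
$$
Y_j=\Lambda_j^\dagger\Big(X_j-\sum_{a<j}\Phi_j^{(a)}Y_a\Big),\qquad j\le l. \tag{5}
$$
The unfalsified plants are exactly those with the same $\mathbf Y_l$.

(ii) Under Assumption 1, if $\Psi_{<l}$ is regular, then $\Psi_{\le l}$ is regular for a dense set of $\Psi_l$.

(iii) Every regular plan is implemented by a linear feedback
$$
U_l=\sum_{j\le l}K_{lj}X_j \tag{6}
$$
with gains fixed at time zero. Conversely, every such feedback implements a plan.

**Proof.** Solving $X_j=\Phi_j\langle Y\rangle$ for $Y_j$ gives (5). Hence the observations and $\mathbf Y_l$ determine each other, which proves (i).

For (ii), we have $\Lambda_{l+1}=A_1\Lambda_l+B_1\Upsilon$, where $\Upsilon=\Psi_l^{(l)}$. Its minors are polynomials in $\Upsilon$, so it suffices to find one $\Upsilon$ giving rank $p$. If $\operatorname{rank}[A_1\ B_1]=n$, choose $H$ such that $B_1H$ maps $\ker A_1$ onto a complement of the range of $A_1$, and $H$ vanishes on a complement of $\ker A_1$. Then $A_1+B_1H$ is invertible, and $\Upsilon=H\Lambda_l$ works. If $\operatorname{rank}B_1\ge p$, take a large multiple of any $\Upsilon$ with $\operatorname{rank}B_1\Upsilon=p$.

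For (iii), substitute (5) into $U_l=\Psi_l\langle Y\rangle$. For the converse, take $\Psi_l=\sum_jK_{lj}\Phi_j$. ∎

### 3.2 Uncertainty set estimation

Define $\Gamma=\mathbf Y_N\mathbf Y_N^{\rm T}$, with leading principal submatrices $\Gamma_l=\mathbf Y_l\mathbf Y_l^{\rm T}$. Let $\mathcal G$ be the set of all such $\Gamma$, over all dimensions $d$, all $Y$ with $YY^{\rm T}=I_p$, and all $\Delta\in\Theta_d$. The uncertainty set at time $l$ is
$$
\mathcal G(\Gamma_l)=\{\Gamma'\in\mathcal G:\Gamma'_l=\Gamma_l\}.
$$
These sets are nested and contain the true $\Gamma$. The next lemma shows that they are exact.

**Lemma 3.** Let $\Gamma\in\mathcal G$.

(i) Let $l<N$. Suppose that $\mathrm{col}(H_0,\dots,H_l)$ has Gram matrix $\Gamma_l$ and rows in a subspace $\mathcal S$ of dimension at least $p(l+2)$. Then a block $H_{l+1}$ with rows in $\mathcal S$ can be appended so that the Gram matrix becomes $\Gamma_{l+1}$.

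(ii) If $H=\mathrm{col}(H_0,\dots,H_N)$ has $d$ columns and Gram matrix $\Gamma$, then some $\Delta\in\Theta_d$ satisfies $H_a\Delta=H_{a+1}$ for $a<N$, and $z\Delta=0$ whenever $zH^{\rm T}=0$.

(iii) The set $\mathcal G$ is compact. If $d\ge p(N+1)$, the Gram matrices of the plants in $\Theta_d$ with a given $\mathbf Y_l$ form exactly $\mathcal G(\mathbf Y_l\mathbf Y_l^{\rm T})$.

**Proof.** For (i), factor $\Gamma_{l+1}$ using rows in $\mathcal S$. The first $l+1$ blocks of this factor have Gram matrix $\Gamma_l$, so an orthogonal map of $\mathcal S$ carries them to $H_0,\dots,H_l$. Let $H_{l+1}$ be the image of the last block.

For (ii), let $\Gamma$ be generated by an admissible $\Delta'$ with stacked blocks $\mathbf Y'$. Put $J=(\mathbf Y')^\dagger H$. Equality of the Gram matrices gives
$$
\mathbf Y'J=H,\qquad HJ^{\rm T}=\mathbf Y',\qquad JJ^{\rm T}=(\mathbf Y')^\dagger\mathbf Y'.
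$$
Thus $\|J\|_2\le1$, and $\Delta=J^{\rm T}\Delta'J$ belongs to $\Theta_d$. Moreover, $H_a\Delta=Y'_a\Delta'J=H_{a+1}$, and $zH^{\rm T}=0$ implies $zJ^{\rm T}=0$.

For (iii), extend $\mathbf Y_l$ repeatedly by (i), and apply (ii). The case $l=0$ shows that $\mathcal G$ is a continuous image of the compact set $\Theta_d$. ∎

Let $\Pi_0$, $\Pi_-$ and $\Pi_+$ select the first block, the first $N$ blocks and the last $N$ blocks of $\mathbf Y_N$. The following description is of the type given in [15].

**Proposition 4.** For the spectral ball, $\mathcal G$ is the convex set defined by
$$
\Gamma\succeq0,\qquad \Gamma_0=I_p,\qquad \Pi_+\Gamma\Pi_+^{\rm T}\preceq r^2\Pi_-\Gamma\Pi_-^{\rm T}, \tag{7}
$$
together with symmetry of $\Pi_+\Gamma\Pi_-^{\rm T}$ in the symmetric case.

**Proof.** Necessity follows from $\Pi_+\mathbf Y_N=\Pi_-\mathbf Y_N\Delta$. Conversely, factor $\Gamma=HH^{\rm T}$. By (7), the map $z\Pi_-H\mapsto z\Pi_+H$ is well defined and has norm at most $r$. Extend it by zero on the orthogonal complement of its domain to obtain $\Delta$.

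In the symmetric case, the map is symmetric on its domain. We then use Krein's theorem [18]: a symmetric map from a subspace of a Euclidean space into that space has a symmetric extension of the same norm. In both cases, $H_a=H_0\Delta^a$. ∎

## 4 Adaptive Model Predictive Control

We first solve the finite-horizon problem and quantify the benefit of learning. We then add a terminal cost and state the algorithm.

### 4.1 Exact prediction and constraint satisfaction

Under a plan, $Z=\mathbf Z(\Psi)\mathbf Y_N$, where the coefficient matrix $\mathbf Z(\Psi)$ is affine in $\Psi$. Therefore
$$
\|C_iZ\|^2=q_i(\Psi,\Gamma):=\operatorname{tr}\big(C_i\mathbf Z(\Psi)\Gamma\mathbf Z(\Psi)^{\rm T}C_i^{\rm T}\big),
$$
which is convex in $\Psi$ and linear in $\Gamma$. Define
$$
\begin{aligned}
W_N(\Psi,\Gamma)&=\max_iq_i(\Psi,\Gamma),\\
W_l(\Psi_{<l},\Gamma_l)&=\inf_{\Psi_l}\ \sup_{\Gamma'\in\mathcal G(\Gamma_l)}W_{l+1}(\Psi_{\le l},\Gamma'_{l+1}),
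\end{aligned} \tag{8}
$$
and let $v=W_0(I_p)$. Equivalently, $v$ is the infimum of the worst-case index over *reduced policies*, which choose $\Psi_l$ as a function of $\Gamma_l$. The dimension $d$ does not appear in (8).

**Theorem 5.** Let Assumption 1 hold, and let $\Theta_d$ be any of the prior sets of Section 2.2. Each $W_l$ is finite and convex in $\Psi_{<l}$. Moreover, $V_d\le v$ in every dimension, and
$$
V_d=v\qquad\text{whenever } d\ge d_N.
$$
If $d\ge d_N$ and a regular $\Psi_{<l}$ has already been applied, the minimax index over all continuations and all unfalsified plants is $W_l(\Psi_{<l},\Gamma_l)$.

**Proof.** Suprema and partial infima preserve convexity. Finiteness follows from $q_i\ge0$ and compactness of $\mathcal G$. Fix $\varepsilon>0$.

*Upper bound.* Suppose that $\Psi_{<l}$ is regular. The controller knows $\mathbf Y_l$ and $\Gamma_l$ by (5). The supremum in (8) is finite and convex in $\Psi_l$, and hence continuous. By Lemma 2(ii), it can be brought within $\varepsilon$ of its infimum while keeping $\Psi_{\le l}$ regular. Apply $U_l=\Psi_l\langle Y\rangle$. Then $W_{l+1}\le W_l+\varepsilon$ for every plant, so $\mathcal I\le v+N\varepsilon$.

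*Lower bound.* Let $d\ge d_N$, and fix any controller $\pi$. We construct its observations first and the plant afterwards. At stage $l$, we have blocks $Y_0=Y,\dots,Y_l$ whose Gram matrix $\Gamma_l$ is a leading submatrix of an element of $\mathcal G$. We also have
$$
X_j=\Phi_j\langle Y\rangle+\tilde X_j\quad(j\le l),\qquad U_j=\Psi_j\langle Y\rangle+\tilde U_j\quad(j<l), \tag{9}
$$
where $\tilde X_0=0$ and $\tilde X_{j+1}=A_0\tilde X_j+B_0\tilde U_j$. All rows of the $\tilde U_j$ are orthogonal to the rows of $\mathbf Y_l$.

Compute $U_l=\pi_l(X_0,\dots,X_l)$. Orthogonal projection onto the row space of $\mathbf Y_l$ gives $U_l=\Psi_l\langle Y\rangle+\tilde U_l$, with $\deg\Psi_l\le l$ and $\tilde U_l\mathbf Y_l^{\rm T}=0$. By (8), some $\Gamma'\in\mathcal G(\Gamma_l)$ satisfies
$$
W_{l+1}(\Psi_{\le l},\Gamma'_{l+1})\ge W_l(\Psi_{<l},\Gamma_l)-\varepsilon.
$$
Let $\mathcal S$ be the orthogonal complement of the rows of $\tilde U_0,\dots,\tilde U_l$. It contains the rows of $\mathbf Y_l$ and has dimension at least $d-mN\ge p(N+1)$. Lemma 3(i) gives $Y_{l+1}$ with rows in $\mathcal S$ and $\Gamma_{l+1}=\Gamma'_{l+1}$. Define $X_{l+1}$ by (9). This completes the stage.

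After $N$ stages, Lemma 3(ii) gives one constant $\Delta\in\Theta_d$ with
$$
Y_a\Delta=Y_{a+1}\quad(a<N),\qquad \tilde U_j\Delta=0,\qquad \tilde X_j\Delta=0.
$$
By (4), the sequence (9) satisfies (1) for this plant. It is therefore the actual closed-loop trajectory under $\pi$. The two parts of (9) have orthogonal row spaces, so $\|C_iZ\|^2\ge q_i(\Psi,\Gamma)$ for every $i$. Hence $\mathcal I\ge v-N\varepsilon$.

For the last assertion, start both arguments at stage $l$, with $\tilde U_j=0$ for $j<l$, and use Lemma 2(i). ∎

**Remark 6.** In (8), the information $\Gamma_l$ is unaffected by the inputs. The optimum is thus approached with no exploration beyond the arbitrarily small perturbations that maintain regularity. This is a minimax counterpart of the absence of a dual effect [19].

### 4.2 The value of learning

Define
$$
v_{\rm lin}=\inf_\Psi\max_{\Gamma\in\mathcal G}\max_iq_i(\Psi,\Gamma).
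$$
Under Assumption 1 and for $d\ge d_N$, Lemmas 2 and 3 show that $v_{\rm lin}$ is the infimal worst-case index of the linear controllers (6), whose gains do not adapt.

**Theorem 7.** Let $\Theta_d$ be the spectral ball, let Assumption 1 hold, and let $d\ge d_N$. Then
$$
V_d\le v_{\rm lin}\le MV_d.
$$
Moreover, $v_{\rm lin}$ is the infimum of $t$ over plans $\Psi$, symmetric $P_i$, positive semidefinite $S_i$ and skew-symmetric $T_i$, subject to
$$
\operatorname{tr}P_i\le t,\qquad
\begin{bmatrix}\mathcal L_i&\mathbf Z(\Psi)^{\rm T}C_i^{\rm T}\\ C_i\mathbf Z(\Psi)&I\end{bmatrix}\succeq0,\qquad i=1,\dots,M, \tag{10}
$$
where
$$
\mathcal L_i=\Pi_0^{\rm T}P_i\Pi_0+\Pi_+^{\rm T}S_i\Pi_+-r^2\Pi_-^{\rm T}S_i\Pi_-+\Pi_+^{\rm T}T_i\Pi_-+\Pi_-^{\rm T}T_i^{\rm T}\Pi_+,
$$
and $T_i=0$ in the nonsymmetric case. In particular, for $M=1$ this SDP gives the exact minimax cost over all controllers.

**Proof.** A fixed plan is a reduced policy, so $v\le v_{\rm lin}$. We use the minimax theorem [20]: infimum and maximum can be exchanged for a continuous convex–concave function on convex sets if the maximizing set is compact. By Lemma 3 and Proposition 4,
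$$
v_{\rm lin}\le\inf_\Psi\max_\Gamma\sum_iq_i
=\max_\Gamma\inf_\Psi\sum_iq_i
\le M\max_\Gamma\inf_\Psi\max_iq_i\le Mv.
$$
The last inequality holds because every reduced policy produces some plan for each fixed $\Gamma$. Theorem 5 gives $v=V_d$.

For fixed $\Psi$, the conic dual of maximizing $q_i$ over the set in Proposition 4 is to minimize $\operatorname{tr}P_i$ subject to $S_i\succeq0$ and $\mathcal L_i\succeq\mathbf Z^{\rm T}C_i^{\rm T}C_i\mathbf Z$. Take $T_i=0$ and $S_i=\operatorname{diag}(\sigma_1I,\dots,\sigma_NI)$. Then $\mathcal L_i$ is block diagonal, with blocks
$$
P_i-r^2\sigma_1I,\qquad(\sigma_a-r^2\sigma_{a+1})I\quad(1\le a<N),\qquad\sigma_NI.
$$
Choosing $\sigma_N,\dots,\sigma_1,P_i$ in this order makes all blocks arbitrarily large. The dual is thus strictly feasible, so there is no duality gap. A Schur complement gives (10). ∎

Consequently, if any controller meets the specifications from $X_0$, a linear controller meets them from $\alpha X_0$ for every $0<\alpha<M^{-1/2}$. The next theorem shows that learning can gain this entire factor.

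**Theorem 8.** Consider the nonsymmetric spectral ball. For every $M$ and $\varepsilon>0$, there is a problem (1)–(2) satisfying Assumption 1, with $m=p=1$, such that
$$
v_{\rm lin}\ge1,\qquad v\le\frac{1+3\varepsilon}{M}.
$$

**Proof.** By rescaling $A_1$ and $B_1$, assume $r=1$.

*Step 1: filters.* Partition the unit circle into $M$ sets of equal length, each a union of two conjugate arcs. Approximate their indicator functions from above by strictly positive cosine polynomials $h_i$, each with mean at most $(1+\varepsilon)/M$. Then $\max_ih_i\ge1$ everywhere.

By the Fejér–Riesz theorem [21], a strictly positive cosine polynomial equals $|g|^2$ on the circle for a real polynomial $g$ without zeros in the closed unit disc. Write $h_i=|f_i|^2$, where $f_i(s)=\sum_{j=0}^Lf_{ij}s^j$.

*Step 2: weighted approximation.* We use the construction from Szegő's extremal problem. For a probability vector $w$, factor $\sum_iw_ih_i=|g|^2$ as above. Parseval's identity gives $g(0)^2\le(1+\varepsilon)/M$. The Taylor polynomials of $g(0)/g$ converge uniformly on the circle and have constant term one. Reversing a sufficiently accurate one gives a monic polynomial $P$ with
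$$
\sum_iw_i|f_iP|^2<\frac{1+2\varepsilon}{M}\qquad\text{on the circle}. \tag{11}
$$
This inequality persists for nearby $w$ and under multiplication of $P$ by $s$. By compactness, one degree $\nu$ works for all $w$.

For a contraction $\Delta$ and a unit row vector $Y$, the unitary dilation theorem [21] gives a probability measure $\mu$ on the circle such that $\|Yf(\Delta)\|^2\le\int|f|^2d\mu$ for every polynomial $f$. Apply this to (11), and use the minimax theorem in $w$ and $P$. For each $(Y,\Delta)$, we obtain a monic $P$ of degree $\nu$ with
$$
\max_i\|Y(f_iP)(\Delta)\|^2\le\frac{1+3\varepsilon}{M}. \tag{12}
$$
The left side depends on the plant only through $\Gamma_{\nu+L}$. Hence $P$ can be chosen as a function of that matrix.

*Step 3: the plant.* Let the rows of the state be $\xi^0,\dots,\xi^L,\zeta$, with
$$
\xi^0_{k+1}=\xi^0_k\Delta+U_k,\qquad
\xi^j_{k+1}=\xi^{j-1}_k\Delta\quad(j\ge1),\qquad
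\zeta_{k+1}=U_k\Delta.
$$
Initially $\xi^0_0=Y$, and the other rows vanish. Since $\operatorname{rank}B_1=1=p$, Assumption 1 holds. Put $\tau=\nu+L+1$ and $N=\tau+L$, and define
$$
C_iZ=\sum_{j=0}^Lf_{ij}\xi^j_{\tau+j}=\xi^0_\tau f_i(\Delta).
$$

Any fixed plan gives $\xi^0_\tau=Y\hat P(\Delta)$, with $\hat P$ monic of degree $\tau$. There is a point $s$ on the circle with $|\hat P(s)|\ge1$, and an index $i$ with $h_i(s)\ge1$. Taking $\Delta$ to be the planar rotation through $\arg s$ gives $q_i\ge1$. Thus $v_{\rm lin}\ge1$.

A reduced policy can instead use zero input except at time $\tau-1=\nu+L$. At that time it selects $P$ as in (12) and sets $\Psi_{\tau-1}=s^{L+1}P-s^\tau$, which has degree at most $\tau-1$. Then $C_iZ=Y(f_iP)(\Delta)\Delta^{L+1}$. Since $\Delta$ is a contraction, (12) gives the bound on $v$. ∎

**Remark 9.** Subtracting a linear function of $\Gamma$ from the index changes neither the proof of Theorem 5 nor the minimax exchange for $M=1$. This quantifies improvement over a baseline. In the setting of Theorem 7 with $M=1$, suppose that a regular plan $\Psi^b$ has been followed until time $l$. The supremal saving that any controller can guarantee on every unfalsified plant is
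$$
\min_{\Gamma'\in\mathcal G(\Gamma_l)}\Big[q_1(\Psi^b,\Gamma')-\inf_{\Psi:\,\Psi_{<l}=\Psi^b_{<l}}q_1(\Psi,\Gamma')\Big].
$$

### 4.3 Construction of the terminal cost

We return to any of the prior sets. Given $Q\succ0$, $R\succ0$ and a cost budget $\gamma>0$, let $\ell_k=\|Q^{1/2}X_k\|^2+\|R^{1/2}U_k\|^2$ and
$$
\mathcal I_\infty=\max\Big\{\gamma^{-1}\sum_{k\ge0}\ell_k,\ \sup_{k,i}\|F_iX_k+G_iU_k\|^2\Big\},\qquad
V_d^\infty=\inf_\pi\sup_{\Delta\in\Theta_d}\mathcal I_\infty.
$$
Thus $\mathcal I_\infty\le1$ means that (3) always holds and the total cost is at most $\gamma$.

**Assumption 10.** There are $K$, $c_0\ge1$ and $\lambda\in(0,1)$ such that $U_k=KX_k$ gives $\|X_k\|\le c_0\lambda^k\|X_0\|$ for all $d$, $X_0$ and $\Delta\in\Theta_d$.

In the symmetric case, diagonalizing $\Delta$ shows that this follows from the quadratic stability assumption of [1] for one subsystem with a scalar parameter in $[-r,r]$.

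Let $c_1^2=\lambda_{\min}(Q)/\gamma$. Let $c_2^2$ be the largest of $\|Q+K^{\rm T}RK\|_2/\gamma$ and the numbers $\|F_i+G_iK\|_2^2$. Set
$$
\beta=\frac{c_0c_2}{\sqrt{1-\lambda^2}},\qquad \kappa=\frac{\beta c_0}{(1-\lambda)c_1}.
$$
The predictive controller uses the index
$$
\mathcal I^+=\max\Big\{\gamma^{-1}\sum_{k<N}\ell_k+\beta^2\|X_N\|^2,\ \max_{k<N,\,i}\|F_iX_k+G_iU_k\|^2\Big\}.
$$
Let $\mathcal I^-$ be the same index without the terminal term. Both have the form (2), with $M=n_cN+1$. Denote their values in (8) by $v^+$ and $v^-$.

**Proposition 11.** Let Assumptions 1 and 10 hold, and let $N\ge2$. If $U_k=KX_k$ for $k\ge N$, then $\mathcal I_\infty\le\mathcal I^+$. Moreover, for $d\ge d_N$,
$$
v^-\le V_d^\infty\le v^+\le\Big(1+\frac{\kappa}{N-1}\Big)^2v^-. \tag{13}
$$

**Proof.** Under $K$, the normalized tail cost and each squared tail constraint are at most $c_2^2\sum_{k\ge N}\|X_k\|^2\le\beta^2\|X_N\|^2$. This proves the first claim. Since $\mathcal I^-\le\mathcal I_\infty$, Theorem 5 gives the first two inequalities in (13).

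For the last inequality, take any reduced policy, with polynomials $(\Phi_l,\Psi_l)$. Put $\omega_l=\max\{0,1-l/(N-1)\}$, and define another reduced policy by
$$
\Psi'_l=K\Phi'_l+\omega_l(\Psi_l-K\Phi_l),
$$
where $\Phi'$ follows (4) under $\Psi'$. Fix a plant, and let $\phi$ be its closed-loop map under $K$. For the two trajectories, $E_k=X'_k-\omega_kX_k$ satisfies
$$
E_0=0,\qquad E_{k+1}=\phi(E_k)+(\omega_k-\omega_{k+1})X_{k+1},\qquad U'_k=\omega_kU_k+KE_k.
$$
Only $X_1,\dots,X_{N-1}$ enter the forcing term. Young's convolution inequality therefore gives
$$
\Big(\sum_{k\le N}\|E_k\|^2\Big)^{1/2}\le\frac{c_0\sqrt{\mathcal I^-(X,U)}}{(1-\lambda)c_1(N-1)}.
$$
Now $\sqrt{\mathcal I^+}$ is a seminorm. Also $\mathcal I^+(\omega X,\omega U)\le\mathcal I^-(X,U)$ and $\mathcal I^+(E,KE)\le\beta^2\sum_{k\le N}\|E_k\|^2$. The triangle inequality yields
$$
\sqrt{\mathcal I^+(X',U')}\le\Big(1+\frac{\kappa}{N-1}\Big)\sqrt{\mathcal I^-(X,U)}.
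$$
Take the supremum over plants and the infimum over reduced policies. ∎

### 4.4 Adaptive MPC algorithm

From now on, $q_i$ and $W_l$ refer to $\mathcal I^+$. The new information at time $j$ is the last block column $D_j$ of $\Gamma_j$. Cover its compact range by finitely many closed boxes of diameter at most $\delta$. The choice $\delta=\infty$ means a single box.

At time $l$, the applied polynomials $\Psi_{<l}$ are fixed. The variables are $t$, $\Psi_l$, and one polynomial $\Psi_j(\mathcal B_{l+1},\dots,\mathcal B_j)$ for each $l<j<N$ and each sequence of boxes. A path $\mathcal B=(\mathcal B_{l+1},\dots,\mathcal B_N)$ thus selects a plan $\Psi^{\mathcal B}$. The MPC problem is
$$
\begin{aligned}
\mathbb P_l:\quad\text{minimize }\ &t\\
\text{subject to }\ &q_i(\Psi^{\mathcal B},\Gamma')\le t
\end{aligned}
$$
for all $i$, all paths $\mathcal B$, and all $\Gamma'\in\mathcal G(\Gamma_l)$ with $D_j(\Gamma')\in\mathcal B_j$ for $j>l$. This is a convex program in finitely many variables. Let $v^\delta$ be the value of $\mathbb P_0$.

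**Lemma 12.** $\limsup_{\delta\to0}v^\delta\le v^+$.

**Proof.** Discard paths that contain no element of $\mathcal G$. Variables on different branches are independent, so $v^\delta=W_0^\delta$, where
$$
W_l^\delta(\Psi_{<l},\mathcal B_1,\dots,\mathcal B_l)=\inf_{\Psi_l}\max_{\mathcal B_{l+1}}W^\delta_{l+1}(\Psi_{\le l},\mathcal B_1,\dots,\mathcal B_{l+1}),
$$
and $W_N^\delta$ is the maximum of $W_N$ over the elements of $\mathcal G$ on the path.

We claim that $\limsup W_l^\delta\le W_l(\Psi_{<l},\Gamma_l)$ whenever $\delta\to0$ and the first $l$ boxes shrink to the block columns of $\Gamma_l$. For $l=N$, this follows from continuity.

For $l<N$, fix $\Psi_l$ and pass to a subsequence attaining the upper limit. For each $\delta$, choose a maximizing $\mathcal B_{l+1}$ and an element of $\mathcal G$ on the extended path. Along a further subsequence, these elements converge to some $\Gamma'\in\mathcal G(\Gamma_l)$. By backward induction, the upper limit is at most $W_{l+1}(\Psi_{\le l},\Gamma'_{l+1})$. Taking the supremum over $\Gamma'$ and then the infimum over $\Psi_l$ proves the claim. The lemma is the case $l=0$. ∎

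**Algorithm 1 (Adaptive MPC).** Choose $N\ge2$, a mesh $\delta$ and a tolerance $0<\eta\le\|X_0\|^2$. For $l=0,\dots,N-1$:

1. Recover $Y_l$ from (5), and update $\Gamma_l$.
2. Find a feasible point of $\mathbb P_l$ whose objective $t_l$ is within $\eta$ of the infimum and for which $\Psi_{\le l}$ is regular.
3. Apply $U_l=\Psi_l\langle Y\rangle$.

For $k\ge N$, apply $U_k=KX_k$.

**Theorem 13.** Under Assumptions 1 and 10, Algorithm 1 is well defined for every $d$ and $\Delta\in\Theta_d$, and
$$
t_{l+1}\le t_l+\eta,\qquad \mathcal I_\infty\le v^\delta+N\eta.
$$
In particular, if $v^\delta+N\eta\le1$, then every $\mathbb P_l$ is feasible with $t\le1$, the constraints (3) always hold, and the cost is at most $\gamma$. Moreover, $\|X_k\|\le c\lambda^k\|X_0\|$, with $c$ independent of $d$, $\Delta$ and $X_0$.

**Proof.** Step 2 is possible by Lemma 2(ii), since a small change in $\Psi_l$ changes the constraint functions by a uniformly small amount.

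At time $l+1$, choose a box containing the observed $D_{l+1}$. Since $\mathcal G(\Gamma_{l+1})\subseteq\mathcal G(\Gamma_l)$, the corresponding branch of the previous solution is feasible for $\mathbb P_{l+1}$ with objective $t_l$. Hence $t_{l+1}\le t_l+\eta$. The true $\Gamma$ is covered by $\mathbb P_{N-1}$, so Proposition 11 gives
$$
\mathcal I_\infty\le\mathcal I^+\le t_{N-1}\le v^\delta+N\eta.
$$

The plan $\Psi_l=K\Phi_l$ shows that $v^\delta\le\beta^2(1+c_0^2)\|X_0\|^2$. Since $c_1^2\|X_k\|^2\le\mathcal I_\infty$, the states up to time $N$ are bounded by a fixed multiple of $\|X_0\|$. Assumption 10 gives the decay thereafter. ∎

**Theorem 14.** Let Assumptions 1 and 10 hold, and let $N\ge2$. For every $\varepsilon>0$, there are $\delta$ and $\eta$, independent of $d$, such that for all $d\ge d_N$, Algorithm 1 satisfies
$$
\sup_{\Delta\in\Theta_d}\mathcal I_\infty\le\Big(1+\frac{\kappa}{N-1}\Big)^2V_d^\infty+\varepsilon.
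$$
For the spectral ball, $\delta=\infty$ gives the same bound with its first term multiplied by $n_cN+1$. Without constraints, no subdivision is therefore needed.

**Proof.** By Lemma 12, choose $\delta$ and $\eta$ with $v^\delta+N\eta\le v^++\varepsilon$. Apply Theorem 13 and (13). For $\delta=\infty$, problem $\mathbb P_0$ optimizes over fixed plans, so its value is at most $(n_cN+1)v^+$ by Theorem 7. ∎

**Remark 15.** For the spectral ball, the observations and boxes add only linear conditions to (7). The duality argument of Theorem 7 then turns every $\mathbb P_l$ into an SDP. For $\delta=\infty$, its size is polynomial in the subsystem dimensions, the number of constraints and $N$. With subdivision, the number of paths can be exponential. For the Euclidean ball, $\mathbb P_l$ remains convex, but we do not claim that its constraints can be checked efficiently.

## 5 An Illustrative Example

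The following example can be solved without simulation. Let $n=m=1$ and
$$
X_{k+1}=X_k\Delta+U_k,\qquad\|X_0\|=1,\qquad\mathcal I=\|X_N\|^2,\qquad d\ge2N+1.
$$
Plans generate exactly the terminal states $X_0P(\Delta)$ with $P$ monic of degree $N$.

| Prior set | Linear feedback, $v_{\rm lin}$ | All controllers, $V_d$ |
|---|---|---|
| Spectral ball | $r^{2N}$ | $r^{2N}$ |
| Symmetric spectral ball | $4(r/2)^{2N}$ | $4(r/2)^{2N}$ |
| Euclidean ball | at least $4(r/2)^{2N}$ | $(r^2/N)^N$ |

The first two rows follow from Theorem 7. The least maximum modulus of a monic polynomial is $r^N$ on the circle of radius $r$, and $2(r/2)^N$ on $[-r,r]$. The linear bound in the third row follows by taking $\Delta=sX_0^{\rm T}X_0$ with $s\in[-r,r]$.

For the last entry, a shift with $N$ weights $r/\sqrt N$ makes $Y_0,\dots,Y_N$ orthogonal, so $v\ge(r^2/N)^N$. Conversely, use zero input until time $N-1$. Then cancel the known image under $\Delta$ of the projection of $Y_{N-1}$ onto the span of $Y_0,\dots,Y_{N-2}$. If $Y_0,\dots,Y_{N-1}$ are dependent, this gives $X_N=0$. Otherwise, let $e_0,\dots,e_{N-1}$ be their Gram–Schmidt basis. Passing from $Y_j$ to $Y_{j+1}$ multiplies the distance to the span of the earlier blocks by at most $\|e_j\Delta\|$. Hence
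$$
\|X_N\|^2\le\prod_{j<N}\|e_j\Delta\|^2\le(r^2/N)^N,
$$
because $\sum_j\|e_j\Delta\|^2\le r^2$.

For the Euclidean ball used in [1], learning thus improves this cost by a factor of at least $4(N/4)^N$, so Theorem 7 does not extend to that prior. A dimension condition is also necessary in Theorem 5: for $d=1$ and $N\ge2$, one measurement identifies the plant and $V_1=0$.

## 6 Conclusion

For large noise-free systems of the form (1) satisfying a rank condition, constrained minimax dual control has an exact convex form. For spectral uncertainty, learning does not lower the initial worst-case value of one quadratic cost. With $M$ specifications, it enlarges the feasible set by a factor of up to $\sqrt M$. For Euclidean uncertainty, its benefit is unbounded. Given a robustly stabilizing gain, convex adaptive MPC approaches the infinite-horizon optimum.

The results require identical subsystems, one constant matrix parameter and constraints on Euclidean norms. They do not cover every affine model or the polytopic constraints of [1]. Nearly optimal plans can also make the estimator (5) ill-conditioned. With measurement noise, the size of the input would again affect what is learned, and the exact value of that problem is left open.
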